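# Which Surface Networks Converge to Curvature?

Claude

*Autonomous unpublished manuscript*

## Abstract

Surface Networks alternate pointwise nonlinearities with the cotangent Laplacian or the Dirac operator of a triangle mesh. They are meant to be sensitive to curvature and insensitive to the triangulation. We ask whether any choice of weights achieves both, in the sense that the output converges under refinement to a quantity involving curvature.

The answer is decided by the activation. With ReLU, ELU, GELU, tanh, products, or any mixture of these, it is negative at every depth and width, even on nearly equilateral meshes. A continuous limit can depend only on the position and the normal, and for Laplace networks only on the position. With the softsign activation, a single Dirac network converges at rate $O(h)$ to any prescribed polynomial in the curvature tensor and its derivatives, on all quasi-uniform meshes and without being given the mesh size $h$. Laplace networks with softsign and products do the same on Delaunay meshes, up to the orientation of the surface.

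## 1. Introduction

A triangle mesh is usually one of many samplings of a smooth surface, and a feature computed from it describes the surface only if the sampling is forgotten under refinement. Curvature is the first difficult case. It involves two derivatives, so errors as small as the squared edge length survive in the limit.

The Surface Networks (SNs) of Kostrikov, Jiang, Panozzo, Zorin and Bruna [1] take the vertex coordinates $X$ as input and propagate features with a discrete differential operator. Their design is motivated by curvature: $\Delta X$ discretizes the mean curvature normal, and the Dirac operator is brought in to reach the principal directions. Stability to discretization is a second aim of that work.

It is known that $\Delta X$ need not converge pointwise, or in $L^2$, on irregular meshes [2]. This rules out only one network. A deep network sees the coordinates in a large neighborhood, and these determine the curvature up to a vanishing error [3]. It might therefore learn to cancel the inconsistency of its own operators. We determine whether it can.

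The table summarizes the continuous limits that we find. The *pole-free* activations, defined in Section 3.2, include ReLU and the ELU used in [1].

| | Laplace SN | Dirac SN |
|---|---|---|
| Pole-free activations | position only | position and normal only |
| Softsign allowed | a dense set of the local quantities that ignore orientation | a dense set of all local quantities |

Our contributions are the following:

- We prove that no SN with pole-free activations converges to any curvature, even in measure. The proof continues the network analytically to a mesh folded onto four points.
- We construct softsign Dirac SNs that converge uniformly to the shape operator and to its derivatives of any order.
- We show that, with softsign and products on Delaunay meshes, the only information that the Dirac operator adds to the Laplacian in the limit is the sign of the normal.

## 2. Related Work

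Hildebrandt, Polthier and Wardetzky [2] show that the cotangent Laplacian and the mean curvature vector converge in weak norms, and that $L^2$ convergence can fail. Pointwise estimates are recovered by averaging over many triangles [4] or by fitting polynomials [3]. Our positive result uses both ideas. The difficulty is to realize them with fixed weights, no access to individual neighbors and no knowledge of the mesh size.

The closest negative results are due to Xu, Xu and Sun [5] and Xu and Xu [6]. In [6], the surfaces $z=x^2+cxy+y^2$ share the one-ring of a vertex of valence four, so no one-ring formula converges to the Gaussian curvature there. We borrow this use of surfaces with common sample points. Their obstruction is a lack of data, which disappears on larger stencils. Ours holds for stencils of every size, on meshes where the data do determine the curvature.

Theorem 4.2 of [1] asserts stability to discretization for Laplace SNs under smoothness hypotheses on the hidden features. We assume nothing about hidden features and allow them to diverge. Transferability has been proved for suitable spectral filters [7], and DiffusionNet [8] obtains robustness to remeshing from heat diffusion. Koke et al. [9] show that standard graph networks are discontinuous under coarse-graining, and Mis et al. [10] characterize operators that are Hölder stable in a Wasserstein metric. These works do not determine which limits a network can reach when its operators are inconsistent and its weights are chosen to compensate.

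For approximation on compact sets, ReLU networks can be emulated with most common activations, including tanh and softsign [11]. Our results separate tanh from softsign under mesh refinement. The Dirac operator is that of [12]. We also use several classical devices: the carré du champ [13], Hua's identity for obtaining squares from reciprocals, the Fejér kernel, and the logarithmic cutoff in two dimensions.

## 3. Surface Networks under Refinement

### 3.1. Laplace and Dirac networks

Let $\mathcal M$ be an oriented triangle mesh with vertices $X_i\in\mathbb R^3=\operatorname{Im}\mathbb H$. A face $f=(i,j,k)$ has area $a_f$, unit normal $N_f$ and edge vectors $e_{f,i}=X_k-X_j$. Put $a_i=\frac13\sum_{f\ni i}a_f$. The operators of [1] are

$$
(Dx)_f=-\frac1{2a_f}\sum_{i\in f}e_{f,i}x_i,\qquad
(D^*y)_i=\frac1{2a_i}\sum_{f\ni i}e_{f,i}y_f,\qquad
(\Delta u)_i=\frac1{a_i}\sum_{j\sim i}w_{ij}(u_i-u_j). \tag{1}
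$$

Here $w_{ij}=\sum_{f\ni i,j}w^f_{ij}$, and $w^f_{ij}=-(e_{f,i}\cdot e_{f,j})/4a_f$ is half the cotangent of the angle opposite to $ij$. For real $u$ one has $\Delta u=\operatorname{Re}D^*Du$.

A network starts from $x^0=X$ on the vertices and $y^0=0$ on the faces, and applies finitely many layers

$$
y^{r+1}=\rho(C_rDx^r+E_ry^r+c_r),\qquad
x^{r+1}=\rho(A_rD^*y^{r+1}+A'_r\Delta x^r+B_rx^r+b_r). \tag{2}
$$

The weights are real, $D$ and $D^*$ act on groups of four channels, and the activation $\rho$ may vary with the layer and channel. The output $\Phi$ is an affine function of the last vertex or face features. We take it to be scalar, since components can be treated separately.

A *Dirac network* has $A'_r=0$. A *Laplace network* has no face features. We do not include global pooling.

### 3.2. Activations

We call a continuous function $\rho:\mathbb R\to\mathbb R$ **pole-free** if:

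1. $\mathbb R$ is a finite union of closed intervals, on each of which $\rho$ agrees with a meromorphic function on $\mathbb C$ that is real and has no pole on the whole real line. We call these functions the *pieces* of $\rho$.
2. There are polynomials $\pi_\pm$, the *tails* of $\rho$, with $\rho(z)-\pi_\pm(z)=O(|z|^{-m})$ as $z\to\pm\infty$, for every $m$.

Examples are ReLU, leaky ReLU, ELU, GELU, SiLU, tanh, the logistic sigmoid and all continuous piecewise polynomials. The identity and the square are included. Hence residual connections, batch normalization with frozen statistics, and products of channels are covered.

The **softsign** $\varsigma(z)=z/(1+|z|)$ is bounded, increasing and non-expansive, like tanh. It is not pole-free: the piece $z/(1+z)$ has a pole at $-1$.

### 3.3. Continuum limits

Surfaces are smooth, oriented and embedded, and may be open patches. We write $N$ for the normal, $P=I-NN^T$ for the tangent projector and $\nabla_S$ for the tangential gradient.

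The *$k$-jet* of $S$ at $p$ consists of $p$, the orientation, and the Taylor expansion of $S$ to order $k$. In a positively oriented orthonormal frame in which $N$ points upwards, it is a pair $(s,q)$. Here $s\in\mathbb R^2$, $q$ is a polynomial of degree at most $k$, $p=(s,q(0))$, and $S$ agrees with the graph of $q(\cdot-s)$ to order $k$.

Fix $0<\kappa\le 2/5$. A *mesh of width $h$ on $S$* is a finite mesh such that:

- its vertices lie on $S$;
- its faces have diameter at most $h$ and area at least $\kappa h^2$;
- its normal projection to $S$ is an orientation-preserving embedding.

It is *Delaunay* if $w_{ij}\ge0$ on interior edges. A *refining sequence* is a sequence of such meshes with $h\to0$ whose projections eventually cover each compact subset of $S$.

Let $\Psi$ be a continuous function on an open set $\mathcal U$ of jets. We say that **$\Phi$ converges to $\Psi$ on $\mathcal U$** along a class of meshes if $\Phi\to\Psi$ locally in measure, for every surface with jets in $\mathcal U$ and every refining sequence in the class. That is, for each $\epsilon>0$, only $o(h^{-2})$ output sites in any compact set have $|\Phi-\Psi|>\epsilon$. A face is located at any one of its vertices. This requirement is weaker than local $L^2$ convergence.

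## 4. Limits of Surface Networks

**Theorem 4.1.** *Let $\Phi$ be a network of the form (2) with pole-free activations. Let $\Psi$ be continuous on an open set $\mathcal U$ of $k$-jets, $k\ge2$. Assume that $\Phi$ converges to $\Psi$ on $\mathcal U$ along the meshes whose angles all lie between $59^\circ$ and $61^\circ$. Then every jet in $\mathcal U$ has a neighborhood on which*

*(a) $\Psi$ depends only on $p$ and $N$;*

*(b) $\Psi$ depends only on $p$, if $\Phi$ is a Laplace network.*

In particular, such a network cannot converge to the mean curvature, the Gaussian curvature, a principal curvature or a principal direction, however small $\mathcal U$ is.

Both parts are sharp. A Laplace network that never applies $\Delta$ is a perceptron acting on $p$. A Dirac network with square activations reaches every polynomial in $(p,N)$, by formulas (8) and (9) below.

To explain the proof, expand the output in powers of $h$. Once we fix which piece each neuron uses, the coefficients are analytic in the shape of the mesh. If the limit is unchanged by small perturbations of the equilateral lattice, it is therefore unchanged when we continue the formula to a lattice folded onto four points. Four points can be shared by surfaces with different curvatures. When they lie on a circle, the continued Laplacian vanishes altogether.

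A real pole can block this continuation, and the next result shows that it does.

**Theorem 4.2.** *Let $k\ge1$, let $\mathcal K$ be a compact set of $(k+1)$-jets, and let $\Psi$ be a polynomial in the Cartesian components of*

$$p,\quad N,\quad P,\quad \nabla_SP,\ \dots,\ \nabla_S^{k-1}P .$$

*(a) There are a Dirac network $\Phi$ whose only activation is softsign, and a constant $C$, with the following property. For every surface $S$ with jets in $\mathcal K$, every refining sequence and every compact $K\subset S$, once $h$ is small enough,*

$$|\Phi-\Psi|\le Ch\quad\text{at all vertices in }K. \tag{3}$$

*(b) If the polynomial does not involve $N$, the same holds along Delaunay meshes for a Laplace network with softsign and square activations.*

The network depends only on $\Psi$, $\mathcal K$ and $\kappa$. Part (a) covers the shape operator, since $\nabla_SN=-(\nabla_SP)N$. Part (b) covers the mean curvature vector, which is a multiple of $\operatorname{div}_SP$, and the Gaussian curvature $\frac12|\operatorname{div}_SP|^2-\frac14|\nabla_SP|^2$.

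The network first measures $h^2$ and uses it to build a gradient that suppresses errors at the scale of the mesh. It then differentiates repeatedly, calibrating each derivative on polynomials in the coordinates. Calibration requires exact division, which softsign provides. The construction still works if softsign is made constant outside a large enough interval. Thus the exclusion of real poles cannot be dropped from Theorem 4.1, even for activations with constant tails.

**Corollary 4.3.** *Let $\mathcal U$ be a relatively compact open set of $(k+1)$-jets, closed under reversal of orientation, and let $\Psi$ be a continuous function of the $k$-jet. Then $\Psi$ can be approximated uniformly on $\mathcal U$ by limits of softsign Dirac networks. It can be approximated uniformly by limits of Laplace networks along Delaunay meshes if and only if its restriction to $\mathcal U$ is invariant under reversal of orientation.*

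## 5. Conclusions

A Surface Network can correct the inconsistency of its operators and converge to curvature, but not with pole-free activations. With those, replacing the Laplacian by the Dirac operator gains the normal and nothing of higher order. With softsign and products, on Delaunay meshes, it gains only the sign of the normal.

These results concern exact convergence of local networks with fixed weights. Theorem 4.1 gives no lower bound on the residual error at practical resolutions, and the networks of Theorem 4.2 are far too deep to be used as constructed. We do not know whether the squares or the Delaunay hypothesis can be removed from Theorem 4.2(b).

## References

[1] I. Kostrikov, Z. Jiang, D. Panozzo, D. Zorin, J. Bruna. Surface Networks. *CVPR*, 2018. arXiv:1705.10819.

[2] K. Hildebrandt, K. Polthier, M. Wardetzky. On the convergence of metric and geometric properties of polyhedral surfaces. *Geom. Dedicata* 123, 2006.

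[3] F. Cazals, M. Pouget. Estimating differential quantities using polynomial fitting of osculating jets. *Comput. Aided Geom. Design* 22, 2005.

[4] K. Hildebrandt, K. Polthier. Generalized shape operators on polyhedral surfaces. *Comput. Aided Geom. Design* 28, 2011.

[5] Z. Xu, G. Xu, J. Sun. Convergence analysis of discrete differential geometry operators over surfaces. *Mathematics of Surfaces XI*, LNCS 3604, 2005.

[6] Z. Xu, G. Xu. Discrete schemes for Gaussian curvature and their convergence. arXiv:0804.1046.

[7] R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR* 22, 2021.

[8] N. Sharp, S. Attaiki, K. Crane, M. Ovsjanikov. DiffusionNet: Discretization agnostic learning on surfaces. arXiv:2012.00888.

[9] C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315.

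[10] S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas, M. V. de Hoop. All roads lead to Markov kernel networks: A representation theorem for discretization-stable learning. arXiv:2611.10051.

[11] S. Zhang, J. Lu, H. Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. arXiv:2307.06555.

[12] K. Crane, U. Pinkall, P. Schröder. Spin transformations of discrete surfaces. *ACM Trans. Graph.* 30, 2011.

[13] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## A. Theorem 4.1

Choose a frame in which the given jet has $\nabla q(0)=0$. We write points in this frame. The fixed rotation to the input frame of the network plays no role. Shrink $\mathcal U$ to a product of three small balls: one for $p$, one for $\nabla q(0)$, and one for the higher coefficients of $q$.

**Configurations.** Let $\Lambda=\mathbb Z+\mathbb Ze^{i\pi/3}\subset\mathbb R^2$, with its equilateral triangulation. Let $o$ be the origin, or a face at the origin if the output is on faces. Choose a lattice ball $W$ containing all vertices involved in computing the output at $o$. A vertex of $W$ is *interior* if its six neighbors lie in $W$.

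For $\zeta\in(\mathbb R^2)^W$, let $\delta_f$ be the signed area of the image of the face $f$, and let $\delta_i=\sum_{f\ni i}\delta_f$ for interior $i$. Call $\zeta$ *admissible* if none of these numbers vanishes. Let $Z$ be a small open ball around the undeformed configuration $\zeta_j=j$.

For $\zeta\in Z$, denote by $\Phi_h(s,q,\zeta)$ the output at $o$ on the mesh with vertices

$$X_j=\big(s+h\zeta_j,\ q(h\zeta_j)\big). \tag{4}$$

If $g_f$ is the gradient of the affine function whose graph contains the face $f$, then

$$a_f=h^2\delta_f\sqrt{1+|g_f|^2}. \tag{5}$$

The vector $g_f$ is a polynomial in $h$ with constant term $\nabla q(0)$. Its coefficients are polynomials in $(q,\zeta)$ divided by $\delta_f$.

For any polynomial $q$ and any admissible $\zeta$, we take (4) and (5) as definitions, so areas may be negative. The entries of the operators (1) are then Laurent series in $h$. When $s$ and $\nabla q(0)$ are fixed, their coefficients are rational functions of $(q,\zeta)$, whose denominators are products of the $\delta_f$ and $\delta_i$.

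**Formal runs.** The output at $o$ involves finitely many evaluations of an activation. A *pattern* assigns a piece or a tail to each evaluation, so there are finitely many patterns.

The *formal run* of a pattern evaluates (2) on Laurent series, replacing each activation by the assigned function. A tail can be applied to any series. A piece is applied by Taylor expansion, which requires that its argument have no negative powers and that the constant term not be a pole. If this fails somewhere, the run is undefined.

Let $\mathcal V(s,q,\zeta)$ be the set of constant terms of the outputs of all defined runs. **This set is finite, and it depends on $q$ only through the vertices (4).**

We use three lemmas, which are proved in Section A.3.

**Lemma A.1.** *For $\zeta\in Z$, the function $\Phi_h(s,q,\zeta)$ has an asymptotic expansion as $h\to0^+$, equal to the output of a defined formal run. In particular $\Phi_0=\lim_{h\to0^+}\Phi_h$ exists in $[-\infty,\infty]$.*

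**Lemma A.2.** *Under the hypothesis of Theorem 4.1, $\Phi_0(s,q,\zeta)=\Psi(s,q)$ almost everywhere on $\mathcal U\times Z$.*

**Lemma A.3.** *Fix $s$, and let $\Theta$ be an affine space of pairs $(q,\zeta)$ on which $q(0)$ and $\nabla q(0)$ are constant. Suppose that $\Phi_0$ equals a real constant $c$ on a subset of $\Theta\cap\{\zeta\in Z\}$ of positive measure in $\Theta$. Then $c\in\mathcal V(s,q^*,\zeta^*)$ for every $(q^*,\zeta^*)\in\Theta$ with $\zeta^*$ admissible.*

**Folds.** Color the lattice by the four classes of $\Lambda/2\Lambda$. Each face has three colors, and two adjacent faces together have all four. The six neighbors of a vertex run twice through the other three colors.

Given four points in the plane, no three collinear, send each vertex to the point of its color. We call this configuration $\zeta^*$ a *fold*. It is admissible: each $\delta_f$ is the signed area of a triangle on three of the points, and each $\delta_i$ is twice such an area.

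### A.1. Proof of (a)

Let $\ell_1,\ell_2$ be independent linear forms on $\mathbb R^2$, and let $r$ be a polynomial of degree at most $k$ divisible by $\ell_1\ell_2$. Choose nonzero $v_1\in\ker\ell_1$ and $v_2\in\ker\ell_2$, and let $\zeta^*$ be a fold onto $\pm v_1,\pm v_2$. Then $r(h\zeta_j^*)=0$ for all $j$ and $h$, so

$$\mathcal V(s,q+tr,\zeta^*)=\mathcal V(s,q,\zeta^*)\qquad\text{for all }t.$$

Consider the interval of $t$ on which $(s,q+tr)\in\mathcal U$. By Lemma A.2 and Fubini's theorem, for almost every $(s,q)$ and almost every $t$ in this interval, $\Phi_0(s,q+tr,\zeta)=\Psi(s,q+tr)$ for almost all $\zeta\in Z$. Lemma A.3, with $\Theta=\{q+tr\}\times(\mathbb R^2)^W$, gives

$$\Psi(s,q+tr)\in\mathcal V(s,q,\zeta^*).$$

A continuous function on an interval that lies almost everywhere in a finite set is constant. Hence $\Psi$ is constant in the direction $r$ for almost every $(s,q)$, and then for every $(s,q)$ by continuity.

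The products $xy$, $x(x+y)$ and $y(x+y)$ span the quadratic forms. The directions $r$ therefore span all polynomials of degree at most $k$ with $r(0)=0$ and $\nabla r(0)=0$. So $\Psi$ depends only on $s$, $q(0)$ and $\nabla q(0)$. $\square$

### A.2. Proof of (b)

Write $\Psi=\Psi(p,N)$ by (a). Fix $(p,N)$, and let $\Theta$ consist of all $(q,\zeta)$ with the corresponding $q(0)$ and $\nabla q(0)$. By Lemma A.2, for almost every $(p,N)$ the hypothesis of Lemma A.3 holds with $c=\Psi(p,N)$.

Take $q^*$ affine. Take a fold with $\zeta_o^*=0$ whose four points lift to a square in the graph of $q^*$. In that plane $a_f$ is the signed area. So, for $f=(i,j,k)$, the number $2w^f_{ij}$ is the cotangent of the directed angle at $X_k$ from $X_i$ to $X_j$.

Let $(i,j,k)$ and $(j,i,l)$ be adjacent faces. Their four vertices lie on a circle, so the directed angles from $X_i$ to $X_j$ at $X_k$ and at $X_l$ agree modulo $\pi$. The second face traverses the edge backwards, so the two contributions to $w_{ij}$ cancel. Thus $\Delta=0$ at every interior vertex.

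The output of a formal run now depends only on the pattern and on $X_o=p$. Consequently $\Psi(p,N)$ lies in a finite set depending only on $p$, for almost every $(p,N)$. As in (a), Fubini's theorem and continuity show that $\Psi$ is independent of $N$. $\square$

### A.3. Proofs of the lemmas

*Proof of Lemma A.1.* The inputs and the operator entries have Laurent expansions, and sums and products preserve asymptotic expansions. Suppose that the argument $u(h)$ of an activation has one.

If the expansion contains a negative power, then $u\to\pm\infty$ at least as fast as $1/h$. Hence $\rho(u)-\pi_\pm(u)=O(h^m)$ for every $m$, and we assign that tail.

Otherwise $u\to u_0\in\mathbb R$. If the expansion of $u-u_0$ is nonzero, then $u$ eventually stays on one side of $u_0$, and we assign the piece valid on that side. If it is zero, we assign any piece valid at $u_0$. Since $\rho$ is locally Lipschitz, $\rho(u)-\rho(u_0)=O(h^m)$ for every $m$, as required. Induction over the evaluations proves the lemma. $\square$

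*Proof of Lemma A.2.* Fix $\zeta\in Z$ and an integer $m$ such that the translates of $W$ by $m\Lambda$ are disjoint. Move $j+m\lambda$ to $\zeta_j+m\lambda$ for all $j\in W$ and $\lambda\in\Lambda$. This gives a periodic, nearly equilateral triangulation $\mathcal T$.

Fix a polynomial $g$ of degree at most $k$. Let $\Omega$ be an open parallelogram, with sides along the lattice, on whose closure $(s,g(s+\cdot))\in\mathcal U$. For any shift $v$, lift to the graph of $g$ a block of $v+h\mathcal T$ that fills $\Omega$ up to a margin of order $h$.

For small $h$ the lift is close to the graph in Lipschitz norm, so its normal projection is an embedding. Its angles lie between $59^\circ$ and $61^\circ$, because $Z$ and the slopes are small. The hypothesis therefore applies along any sequence $h\to0$, with any shifts.

The outputs at the translates of $o$ are $\Phi_h(s,g(s+\cdot),\zeta)$, for $s\in v+hm\Lambda$. For compact $K\subset\Omega$ and $\epsilon>0$, put

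$$B_h=\{s\in K:\ |\Phi_h(s,g(s+\cdot),\zeta)-\Psi(s,g(s+\cdot))|>\epsilon\}.$$

By the hypothesis and the continuity of $\Psi$, the set $B_h$ contains $o(h^{-2})$ points of $v+hm\Lambda$. This is uniform in $v$, since we may choose the worst shift for each $h$. Integrating over $v$ in a fundamental cell, whose area is $O(h^2)$, gives $|B_h|\to0$.

The pointwise limit $\Phi_0$ exists, so it equals $\Psi$ for almost every $s\in\Omega$. Finally, $\Phi_0$ is measurable and $(s,g)\mapsto(s,g(s+\cdot))$ is a diffeomorphism. Fubini's theorem concludes the proof. $\square$

*Proof of Lemma A.3.* If $\Theta$ is a point, this is Lemma A.1. Otherwise, polar coordinates give a line $\theta(t)$ in $\Theta$, with $\theta(0)=(q^*,\zeta^*)$, that meets the given subset in uncountably many points. By Lemma A.1 there are a single pattern and an uncountable set $T\subset\mathbb R$ such that, for $t\in T$, the run of this pattern is defined and its output has constant term $c$.

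Let $t$ be complex. We show, by induction over the operations of the run, that there is a closed countable set $E\subset\mathbb C$, with $0\notin E$, outside which the run is defined. We also show that all its coefficients are holomorphic on $\mathbb C\setminus E$ and real for real $t$. The set $\mathbb C\setminus E$ is connected, so a holomorphic function on it that vanishes on $T\setminus E$ vanishes identically.

For the inputs and operator entries, take $E$ to be the zero set of the polynomials $\delta_f(t)$ and $\delta_i(t)$. Admissibility gives $0\notin E$, so $E$ is finite. Sums, products and tails preserve the claim.

Suppose that a piece $\varrho$ is applied to $\sum_nu_n(t)h^n$. For $n<0$, the coefficient $u_n$ vanishes on $T\setminus E$, and hence identically. The value $u_0(0)$ is real, so **it is not a pole of $\varrho$**. The set of $t$ for which $u_0(t)$ is a pole is therefore closed and discrete in $\mathbb C\setminus E$, and it omits $0$. Add it to $E$. The new coefficients are polynomials in the $u_n(t)$ and the derivatives $\varrho^{(j)}(u_0(t))$, which completes the induction.

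The constant term of the output equals $c$ on $T\setminus E$, and therefore also at $t=0$. $\square$

## B. Theorem 4.2

We treat both parts together, calling them the *Dirac case* and the *Laplace case*.

All statements concern sites in a compact subset of $S$, for $h$ small enough. The threshold for $h$ may depend on everything. Weights and constants depend only on $\Psi$, $\mathcal K$, $\kappa$ and the indicated parameters. Every operation has bounded range in the graph distance, so the boundary of the mesh is never reached. The norm $\|\cdot\|$ is the supremum over the neighborhood involved. Superscripts denote Cartesian components, and $\mathbf e_b$ are the coordinate vectors.

We use the following standard consequences of the mesh assumptions. Edge lengths are comparable to $h$, the $w^f_{ij}$ are bounded, and $N_f=N+O(h)$. By comparison of areas, a graph ball of fixed radius $r\ge1$ contains at most $Cr^2$ vertices, edges and faces. Identifying a vertex function with its piecewise linear interpolant, we have

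$$\sum_ia_iu_i(\Delta u)_i=\sum_{\text{edges}}w_{ij}(u_i-u_j)^2=\int_{\mathcal M}|\nabla u|^2\asymp\sum_{\text{edges}}(u_i-u_j)^2. \tag{6}$$

The operator $\Delta$ is self-adjoint for the weights $a_i$, with spectrum in $[0,Ch^{-2}]$.

A *feature* is a vertex or face function computed exactly by one fixed network of the allowed type. It is *Lipschitz* if it is bounded and differs by $O(h)$ between adjacent vertices, or between faces sharing a vertex.

**Lemma B.1.** *Sums and products of bounded features are features. If $u$ is a bounded feature, so is $u_+^2=\max(u,0)^2$, and so is $1/u$ when $u\ge c>0$. In the Dirac case, the components of $Du$ or $D^*u$ are features whenever $u$ is a feature and they are bounded. In the Laplace case, features are closed under $\Delta$ and products, with no boundedness assumption.*

**Lemma B.2.** *For every $\epsilon>0$ there is a linear operator $\mathsf G$ of bounded range, from real to $\mathbb R^3$-valued vertex functions, that maps Lipschitz features to bounded features and satisfies*

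$$\mathsf G1=0,\qquad |\mathsf G(v\cdot X)-Pv|\le\epsilon|v|,\qquad |\mathsf Gu|\le\frac\epsilon h\|u\| \tag{7}$$

*for all $v\in\mathbb R^3$ and all vertex functions $u$.*

The essential point is the factor $\epsilon$ in the last bound. We deduce the theorem first.

### B.1. Proof of (a) and (b)

Consider a vertex at which $(N^3)^2\ge1/5$. Nearby $(N^3)^2\ge1/6$, and $S$ is the graph of a function $g$ of $\xi=(X^1,X^2)$ with bounded derivatives up to order $k+1$. Let $\partial^lu$ denote the vector of all partial derivatives of order $l$ with respect to $\xi$.

We construct linear operators $T_0,\dots,T_k$ of bounded range such that, near this vertex:

1. $|T_lu|\le C_lh^{-l}\|u\|$;
2. $T_lq=\partial^lq$ for polynomials $q(\xi)$ of degree at most $l$;
3. $T_lu$ agrees with a feature whenever $u$ is a fixed polynomial in $X$.

Subtracting a Taylor polynomial shows that the first two properties imply

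$$|T_lu-\partial^lu|\le K_lh\,\|\partial^{l+1}u\|\qquad\text{for smooth }u. \tag{$*$}$$

Thus the features in the third property are Lipschitz.

Start with $T_0u=u$. Given $T_l$ with $l<k$, choose $\mathsf G$ with $\epsilon(1+K_l)\le1/5$. Let $q$ have degree at most $l+1$, and put $\beta=\partial^{l+1}q$. The operator $\mathsf GT_l$ annihilates polynomials of degree at most $l$. Hence

$$\mathsf GT_lq=M\beta$$

for a matrix $M$ at each vertex. Its columns are the bounded features $\mathsf GT_l(\xi^\alpha/\alpha!)$ with $|\alpha|=l+1$.

By $(*)$, each component of $T_lq$ has the form $\text{const}+v\cdot X+r$, where $\|r\|\le K_lh|\beta|_\infty$. Here $v$ is horizontal, and its two entries are entries of $\beta$. For some component $|v|\ge|\beta|_\infty$. Horizontal vectors satisfy $|Pv|\ge|N^3||v|$, so (7) yields

$$|M\beta|\ge(6^{-1/2}-\epsilon-\epsilon K_l)|\beta|_\infty\ge\tfrac15|\beta|_\infty .$$

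Therefore $\det(M^TM)\ge c>0$. Define

$$T_{l+1}=(M^TM)^{-1}M^T\,\mathsf GT_l .$$

The first two properties hold by construction. The third follows from Cramer's rule and Lemma B.1.

Applying $T_l$ to $X^3$ gives $\partial^lg+O(h)$ for every $l\le k$. The components of $P,\dots,\nabla_S^{k-1}P$ are polynomials in these derivatives and in $(1+|\nabla g|^2)^{-1}$. In the Dirac case, (10) below also gives a vertex feature $\langle N\rangle=N+O(h)$. We obtain a feature $\Psi_3$ equal to $\Psi+O(h)$ wherever $(N^3)^2\ge1/5$. Construct $\Psi_1$ and $\Psi_2$ in the same way from the other coordinate planes.

To combine them, take $\mathsf G$ with $\epsilon=1/24$ and set

$$\nu_b=1-(\mathsf GX^b)^b,\qquad \chi_b=\frac{(\nu_b-1/4)_+^2}{\sum_{b'}(\nu_{b'}-1/4)_+^2}.$$

We have $|\nu_b-(N^b)^2|\le1/24$, and some $(N^b)^2$ is at least $1/3$. So the denominator is at least $24^{-2}$, and $\chi_b$ vanishes unless $(N^b)^2>1/5$. Hence $\Phi=\sum_b\chi_b\Psi_b$ satisfies (3).

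These last products are exact even where $\Psi_b$ is inaccurate. In the Dirac case $\Psi_b$ is an affine function of softsign values, so it is bounded everywhere. In the Laplace case no bound is needed. $\square$

### B.2. Proof of Lemma B.1

For $z\ge c$ we have $1-\varsigma(z/c-1)=c/z$, so one layer computes reciprocals. Any bounded feature can be shifted into an interval $[1,C]$. There, two reciprocals reproduce $z$, and so do three:

$$z+1=\big(1-(1+1/z)^{-1}\big)^{-1}.$$

A feature can therefore be carried forward by any number of layers greater than one, and finitely many features can be brought to a common layer.

The identity $z^2+z=\big(1/z-1/(z+1)\big)^{-1}$ gives squares, and polarization gives products. After rescaling to $|z|\le1/2$, we have

$$2z_+^2=(1-z^2)\Big(\frac z{1-z}-\varsigma(z)\Big).$$

In the Dirac case, store each channel as the real part of its own quaternion, padded with zeros. The operators $D$ and $D^*$ are linear and annihilate constants. So any component of $Du$ or $D^*u$ can be used as a pre-activation. If it is bounded, a shift and two reciprocals recover it.

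In the Laplace case, the identity $4zz'=(z+z')^2-(z-z')^2$ gives products without bounds. Taking $z'=1$ carries any pre-activation forward, including $\Delta u$. $\square$

### B.3. Proof of Lemma B.2

**Step 1: three basic operations.** We construct a vertex feature $\tau$ and linear operators $\mathsf A$, $\mathsf G_0$ of range one with the following properties.

(i) $ch^2\le\tau\le Ch^2$.

(ii) If $u=O(h^2)$ is a feature, then $\mathsf Au$ and $\Delta u$ are features. The matrix $\mathsf A$ is stochastic, and

$$((I-\mathsf A)u)_i=\mu_i^{-1}\sum_{j\sim i}\gamma_{ij}(u_i-u_j),$$

where $0<\mu_i\le C$ and $0\le\gamma_{ij}=\gamma_{ji}\le C$. For locally supported $v$, we have $\sum_{\text{edges}}\gamma_{ij}(v_i-v_j)^2\ge c\sum_{\text{edges}}(v_i-v_j)^2$.

(iii) $\mathsf G_0$ maps Lipschitz features to features, and $|\mathsf G_0u|\le C\|\nabla u\|$. For locally supported $\psi$,

$$\Big|\sum_ia_i\psi_i(\mathsf G_0u)_i-\int\psi\nabla u\Big|\le Ch\|\nabla u\|\int(|\nabla\psi|+|\psi|).$$

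*Laplace case.* Put $\tau_i=a_i^{-1}\sum_jw_{ij}|X_j-X_i|^4$. This is $-(\Delta|X-v|^4)_i$ evaluated at $v=X_i$, so expanding in $v$ shows that it is a feature. The weights are nonnegative, and $\sum_jw_{ij}\asymp1$ by (6). This gives (i).

For a small constant $c_0$, the operator $\mathsf A=I-c_0\tau\Delta$ satisfies (ii), with $\gamma_{ij}=w_{ij}$ and $\mu_i=a_i/(c_0\tau_i)$.

Set $\mathsf G_0u=\frac12(X\Delta u+u\Delta X-\Delta(uX))$, so that

$$(\mathsf G_0u)_i=\frac1{2a_i}\sum_jw_{ij}(u_i-u_j)(X_i-X_j).$$

On each face, $\sum_{ij\subset f}w^f_{ij}(u_i-u_j)(X_i-X_j)=a_f\nabla u|_f$. Testing against $\psi$ multiplies each term by $(\psi_i+\psi_j)/2$. This factor differs from the mean of $\psi$ on $f$ by $O(h|\nabla\psi|)$, which proves (iii).

*Dirac case.* For a real vertex function $u$, formula (1) gives

$$Du=N_f\times\nabla u,\qquad DX=-2N_f,\qquad \nabla u=Du\times N_f. \tag{8}$$

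So $N_f$ is a Lipschitz face feature, and $\nabla u$ is a face feature for every Lipschitz feature $u$.

Let $\bar u_f$ be the mean of $u$ on $f$. The barycentric coordinates $\lambda_j$ of $f$ satisfy $\nabla\lambda_j\cdot(X_j-\bar X_f)=2/3$. Hence

$$\sum_b\mathbf e_b\cdot\nabla(uX^b)=\bar X\cdot\nabla u+2\bar u, \tag{9}$$

where the products are taken at the vertices and then interpolated. Taking $u=X^1,X^2,X^3$ yields the vector $(P_f+2I)\bar X$, with $P_f=I-N_fN_f^T$. Since $(P_f+2I)^{-1}=\frac12I-\frac16P_f$, the centroid $\bar X$ is a feature. By (9), $\bar u$ is then a Lipschitz feature whenever $u$ is.

For a face function $y$, put $\langle y\rangle_i=(3a_i)^{-1}\sum_{f\ni i}a_fy_f$. We have $(\bar X_f-X_i)\times e_{f,i}=\frac43a_fN_f$. So, for real $y$,

$$\sum_b\mathbf e_b\times\big(D^*(\bar X^by)-X^bD^*y\big)=2\langle Ny\rangle, \tag{10}$$

where $N$ inside the brackets is the face normal. The operator $D^*$ is bounded on Lipschitz face functions, because $\sum_{f\ni i}e_{f,i}=0$. Thus $\langle Ny\rangle$ is a feature for each Lipschitz feature $y$. Replacing $y$ by $N^by$, taking component $b$ and summing shows that $\langle y\rangle$ is a feature.

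Define

$$\mathsf Au=\langle\bar u\rangle,\qquad \tau=\mathsf A|X|^2-2X\cdot\mathsf AX+|X|^2.$$

Then $\tau_i=\sum_j\mathsf A_{ij}|X_j-X_i|^2$ and $\mathsf A_{ii}=1/3$, which gives (i). Property (ii) holds with $\mu_i=a_i/h^2$ and $\gamma_{ij}=\sum_{f\ni i,j}a_f/(9h^2)$. Here $\Delta u=\operatorname{Re}D^*Du$ is a feature because $Du=O(h)$ and $D^*Du=O(1)$.

Finally, summing around a vertex gives

$$(D^*\bar u)_i=\frac1{6a_i}\sum_{f=(i,j,k)}(X_ku_j-X_ju_k)=\langle Du\rangle_i .$$

Set $\mathsf G_0u=(D^*\bar u)\times\langle N\rangle$. By (8), this equals $\langle\nabla u\rangle+O(h\|\nabla u\|)$. Since $\sum_ia_i\psi_i\langle\nabla u\rangle_i=\int\psi\nabla u$, property (iii) follows.

**Step 2: a slowly varying mesh size.** We claim that for every $\delta>0$ there is a feature $\tilde\tau$ that satisfies (i), with the same constants, and has $|\tilde\tau_i-\tilde\tau_j|\le\delta h^2$ on edges.

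Let $u=m^{-1}\sum_{l<m}\mathsf A^l\tau$. It satisfies (i), and $|(I-\mathsf A)u|\le Ch^2/m$. Fix a vertex $o$ and $R\ge2$, and put

$$\eta_j=\Big(1-\frac{\log\max(d(o,j),1)}{\log R}\Big)_+,$$

where $d$ is the graph distance. Summing over dyadic annuli gives $\sum_{\text{edges}}(\eta_i-\eta_j)^2\le C/\log R$. On each edge,

$$(\eta_iu_i-\eta_ju_j)^2=(u_i-u_j)(\eta_i^2u_i-\eta_j^2u_j)+u_iu_j(\eta_i-\eta_j)^2 .$$

Multiply by $\gamma_{ij}$ and sum. By (ii),

$$c\sum_{\text{edges}}(\eta_iu_i-\eta_ju_j)^2\le\sum_i\mu_i\eta_i^2u_i\,((I-\mathsf A)u)_i+\frac{Ch^4}{\log R}\le Ch^4\Big(\frac{R^2}m+\frac1{\log R}\Big).$$

We have $\eta=1$ at $o$ and its neighbors. Choosing $R$ large and then $m$ large proves the claim, with $\tilde\tau=u$.

**Step 3: a wide kernel.** Define the polynomial $\varphi_n$, of degree $n-1$, by

$$\varphi_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2 .$$

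It satisfies $\varphi_n(0)=1$. On $[0,1]$ we have $\varphi_n\ge0$ and $\lambda\varphi_n(\lambda)\le n^{-2}$.

Fix a vertex $o$ and put $t=c_1\tilde\tau_o\asymp h^2$. The constant $c_1$, independent of $n$ and $\delta$, is chosen so that $t\Delta$ has spectrum in $[0,1]$. Let $\psi=\varphi_n(t\Delta)\mathbf 1_o/a_o$. Then

$$(\varphi_n(t\Delta)y)_o=\sum_ia_i\psi_iy_i,\qquad\int\psi=1,\qquad\int|\psi|\le C_n .$$

By the spectral theorem, $\mathcal E=\int|\nabla\psi|^2$ satisfies $\mathcal E\le\psi_o/(tn^2)$. The function $\psi$ vanishes at distance $n$ from $o$. Cauchy–Schwarz along a shortest path, together with (6), gives $\psi_o^2\le Cn\mathcal E$. Hence $\mathcal E^{1/2}\le Ch^{-2}n^{-3/2}$. The support of $\psi$ has area at most $Cn^2h^2$, so

$$h\int|\nabla\psi|\le Cn^{-1/2}. \tag{11}$$

This step does not need the cotangent weights to be positive.

**Step 4: the gradient.** Let $\mathsf Ly=c_1\Delta(\tilde\tau y)$. By (ii), $\mathsf L$ maps bounded features to bounded features. Define

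$$\mathsf G=\varphi_n(\mathsf L)\,\mathsf G_0 .$$

This operator annihilates constants and maps Lipschitz features to bounded features.

Within distance $n$ of $o$ we have $|c_1\tilde\tau-t|\le c_1n\delta h^2$. Replacing $\mathsf L$ by $t\Delta$ therefore changes $(\mathsf Gu)_o$ by at most $C_n\delta\|\nabla u\|$. With (iii) and (11), we obtain

$$\Big|(\mathsf Gu)_o-\int\psi\nabla u\Big|\le\big(Cn^{-1/2}+C_n(\delta+h)\big)\|\nabla u\| . \tag{12}$$

For $u=v\cdot X$, we have $\nabla u=P_fv=Pv+O(nh|v|)$ on the support of $\psi$. Thus $|\int\psi\nabla u-Pv|\le C_nh|v|$.

For general $u$, we have $\|\nabla u\|\le C\|u\|/h$. Integrate by parts on each face. The two outward conormals at an edge sum to $O(h)$, and $h\sum_e\int_e|\psi|\le C\int|\psi|$. Hence

$$\Big|\int\psi\nabla u\Big|\le C\|u\|\int(|\nabla\psi|+|\psi|)\le\big(Cn^{-1/2}+C_nh\big)\frac{\|u\|}h .$$

Insert these two estimates in (12). Choosing $n$ large, then $\delta$ small, and then $h$ small proves (7). $\square$

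## C. Proof of Corollary 4.3

For the graph of a function $g$ and $b=1,2$, we have

$$\partial_bg=\frac{P_{b3}}{1-P_{33}},\qquad \partial_b=(\mathbf e_b+\partial_bg\,\mathbf e_3)\cdot\nabla_S .$$

By induction, $p,P,\dots,\nabla_S^{k-1}P$ determine the $k$-jet up to orientation, and $N$ determines the orientation. By the Stone–Weierstrass theorem, the polynomials of Theorem 4.2(a) are dense among continuous functions on any compact set of $k$-jets. Those of Theorem 4.2(b) are dense among the functions invariant under reversal of orientation. Theorem 4.2 with $\mathcal K=\overline{\mathcal U}$ gives both approximation statements.

Conversely, reversing the orientation changes neither $X$ nor $\Delta$. Every jet in $\mathcal U$ lies on a patch with a refining sequence of Delaunay meshes, namely the lifted lattices of Appendix A. So every continuous limit of a Laplace network is invariant under reversal, and uniform approximation preserves this invariance. $\square$
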